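\documentclass[11pt]{article}
\usepackage{amsfonts,amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algorithmic}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{claim}{Claim}
\newtheorem{corollary}{Corollary}

\newcommand{\bE}{\mathbb{E}}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\I}{\mathbf{I}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\tr}{\operatorname{tr}}

\begin{document}

\title{Nearly Optimal Bayesian Auctions for Arbitrary Priors\\ from Moments and Monopoly Prices}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
How much must a seller know about the players' value distributions to run a nearly optimal multi-item auction?
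Chen, Li, Li and Lu obtained constant approximations from $O(\log H)$ queries per distribution when the values lie in $[1,H]$, and they needed small-tail assumptions for unbounded values.
We remove both the constant-factor loss and the assumptions, by asking different questions.
For $n$ players, $m$ items and \emph{arbitrary} independent values, two monopoly prices and $O(\epsilon^{-2}\log^3\frac{mn}{\epsilon})$ moments of each distribution determine a $(1+\epsilon)$-approximation to the optimal revenue.
The mechanism is \emph{exactly} Bayesian incentive compatible for every prior with these statistics.
This holds for additive players, for unit-demand players, and under any downward-closed feasibility constraint.

The monopoly prices cannot be replaced by expectations.
A seller who adaptively asks for quantiles and exact expectations of arbitrary functions needs $\Omega(mn\epsilon^{-1}\log H)$ queries, which is tight in all four parameters when $H$ is large.

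\medskip
\noindent
{\bf Keywords:} mechanism design, query complexity, parametric auctions, moment queries, monopoly queries
\end{abstract}

\section{Introduction}

Consider a revenue-maximizing seller with $m$ items and $n$ players, where the value $v_{ij}$ of player $i$ for item $j$ is drawn independently from a distribution $\cD_{ij}$.
The classical theory, starting with Myerson \cite{myerson}, hands the seller the whole prior $\cD=\times_{ij}\cD_{ij}$.
His benchmark is the best revenue of a Bayesian incentive-compatible (BIC) mechanism.

Chen, Li, Li and Lu \cite{clll} asked how much of the prior he really needs.
In their model he learns about each $\cD_{ij}$ from an oracle, which converts values to quantiles and quantiles to values.
When all values lie in $[1,H]$, they showed that $O(mn\epsilon^{-1}\log H)$ queries give dominant-strategy incentive-compatible (DSIC) mechanisms with approximation ratio $8(1+\epsilon)$ for additive players and $24(1+\epsilon)$ for unit-demand players.
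They also showed that any constant ratio takes $\Omega(mn\log H)$ non-adaptive queries.

However, these results leave the underlying question open in three ways.
The multi-item mechanisms may lose most of the optimal revenue.
The number of queries grows with the range of the values, so unbounded distributions require a known bound on their tails.
Finally, the lower bounds concern two particular types of queries, and do not say whether a better-chosen statistic would be more informative.
One would like to know \emph{whether every distribution, however irregular or heavy-tailed, has a short summary that suffices for nearly optimal auctions.}

In this work we show that it does.
Our seller uses two types of queries.
A \emph{moment query} asks for a truncated moment $\bE[v^{\iota\omega}\I_{t\le v<T}]$ of imaginary order, where $\iota=\sqrt{-1}$. This is a Fourier coefficient of $\ln v$.
A \emph{monopoly query} asks for a nearly optimal take-it-or-leave-it price above a given floor, for one buyer and one item.
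Moment queries and value queries are both \emph{linear}: each asks for the expectation of a function of $v$.

\subsection{Main Results}

Our results are listed in Table \ref{table:main}.

\begin{table}[htbp]
\centering
\renewcommand{\arraystretch}{1.35}
\small
\begin{tabular}{|c|c|c|c|c|}
\hline
Queries & Distributions & Ratio & Query Complexity & Where\\
\hline
Moment, monopoly & Arbitrary & $1+\epsilon$ & $O(mn\epsilon^{-2}\log^3\frac{mn}{\epsilon})$ & Thm.~\ref{thm:main}\\
\hline
Linear, quantile & Arbitrary & constant & unbounded & Thm.~\ref{thm:lower}\\
\hline
Linear, quantile & In $[1,H]$, $H$ large & $1+\epsilon$ & $\Theta(mn\epsilon^{-1}\log H)$ & Cor.~\ref{cor:linear}\\
\hline
Linear & $\bE[v^2]\le\kappa\,\bE[v]^2$ & $1+\epsilon$ & $O(mn(\epsilon^{-1}\log \kappa+\epsilon^{-2}\log^3\frac{mn}{\epsilon}))$ & Cor.~\ref{cor:linear}\\
\hline
\end{tabular}
\caption{Our results. All mechanisms are exactly BIC, and all ratios are to the optimal BIC revenue.}
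\label{table:main}
\end{table}

The main result is Theorem \ref{thm:main}.
It assumes nothing about the $\cD_{ij}$'s except that the optimal revenue is finite.
Its queries are deterministic, come in two rounds, and include only two monopoly queries per distribution.
Each distribution is summarized without looking at the others, so the same summary serves in every auction of a given size.
Since $\Omega(mn)$ queries of any type are necessary, the bound is optimal up to a polylogarithmic factor for each fixed $\epsilon$.
The proof is a black-box reduction, so the same queries also transfer every DSIC approximation ratio from known bounded priors to unknown arbitrary ones (Corollary \ref{cor:dsic}).

Theorem \ref{thm:lower} shows that a nonlinear query is indispensable.
The $\log H$ barrier of \cite{clll} holds for \emph{all} linear queries, even adaptive and randomized ones with exact answers.
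In particular, we improve their adaptive lower bound from $\Omega(mn\log H/\log(m\ln H))$ to $\Omega(mn\log H)$. This closes the gap between adaptive and non-adaptive queries that they left open.

The main obstacle in Theorem \ref{thm:main} is exact incentive compatibility.
A player's incentives depend on the true distributions of the others, about which the seller knows only finitely many numbers.
We multiply each bid by a random discount $e^{-Z}$ and deliver the item with probability $e^{-Z}$, which keeps the players truthful.
We take the density of $Z$ to be a trigonometric polynomial.
Then the distribution of the discounted bid, suitably truncated, is determined \emph{exactly} by finitely many moments.
The seller can thus run an optimal auction for a prior that he knows completely.

\subsection{Discussions}

\subparagraph*{Parametric Auctions.}
Azar and Micali \cite{am} and Azar et al.\ \cite{admw} design single-parameter auctions from a few statistics, such as means and variances. Carrasco et al.\ \cite{carrasco} study one buyer under moment conditions.
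The question of what means and variances can do in multi-item auctions with general distributions is raised in \cite{clll}.
Giannakopoulos et al.\ \cite{gpt} show that they give only a logarithmic ratio in the coefficient of variation, even for one item.
Our results say which further parameters make the loss vanish.

\subparagraph*{Sample Complexity.}
Gonczarowski and Weinberg \cite{gw} learn nearly optimal multi-item auctions from polynomially many samples; see also \cite{bcd}.
There the values are bounded, the error is additive, and with several players the mechanism is only approximately truthful.
The transformations to exact BIC in \cite{dw,rw,dhkn,covz} use a number of samples that grows with the type space, which is exponential in $m$.
For arbitrary distributions no finite number of samples gives a constant ratio, since all the revenue may come from a very rare value.

\subparagraph*{The Players' Beliefs.}
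Our mechanism is BIC for all product priors that agree with the oracle's answers.
So the players need no common prior. It is enough that they believe the published statistics and the independence of the values.
Moment restrictions on beliefs are used for a different purpose in \cite{op}.

\subsection{Other Related Works}

Hu et al.\ \cite{hhsw} interpolate between quantile queries and samples in single-item auctions.
Pricing queries, which reveal whether a fresh buyer accepts a price, are studied for one buyer in \cite{pstw,tw,twz,jtwz}.

Several of our tools come from earlier work.
Babaioff, Gonczarowski and Nisan \cite{bgn} and Kothari et al.\ \cite{kmssw} show, for a single buyer, that very high values can be served by options containing one item.
The algorithm of \cite{kmssw} replaces each tail by atoms, and it assumes exactly our monopoly query, together with samples.
Our treatment of tails extends this idea to many players.
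Lemma \ref{lem:match} is a form of surrogate matching \cite{hkm,bh} with discounted prices \cite{dw,rw}.
Random rounding of bids is used in \cite{bcd} to bring two priors close in total variation distance, whereas we need the resulting distributions to coincide.
Our noise density is a classical Jackson-type kernel.
Our lower bound hides a bump in an equal-revenue curve, as in \cite{clll}, and its analysis is in the spirit of lower bounds for adaptive sensing \cite{acd}.

\subsection{Future Directions}

We do not know whether the factor $\log^3(mn)$ can be removed, or whether Theorem \ref{thm:main} extends to all sub-additive valuations.
Like \cite{clll}, we assume exact answers, and exact BIC relies on this.
We count only queries and make no claim about running time.

\section{Preliminaries}

\subsection{Bayesian Auctions}

Let $N$ be the set of players, $M$ the set of items, and $d=mn$.
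An allocation is a vector $x\in\{0,1\}^{N\times M}$ from a known family $\cF$.
The family is downward-closed and contains every allocation of one item to one player.
Player $i$'s value for $x$ is $\ip{v_i}{x_i}$.
In an \emph{additive} auction, $\cF$ only requires each item to be sold at most once.
In a \emph{unit-demand} auction, $\cF$ is the set of matchings.%
\footnote{This is without loss of generality. Giving a unit-demand player only the item of his bundle on which he bid most preserves his truthful utility, and it does not improve any deviation.}
We write $\one_j$ for a unit vector, $\I$ for an indicator, and $z^+=\max\{z,0\}$.

A \emph{rule} $(\pi,p)$ maps a player's bid $b\in\bR_+^m$ to allocation probabilities $\pi(b)\in[0,1]^m$ and an expected payment $p(b)$.
It is \emph{truthful} if, for all $v$ and $b$,
\[
u(v)\triangleq\ip{v}{\pi(v)}-p(v)\ \ge\ \max\{0,\ \ip{v}{\pi(b)}-p(b)\}.
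\]
A mechanism is BIC if each player faces a truthful rule on average over the mechanism's coins and the others' truthful bids. We call this his \emph{interim} rule.
It is DSIC if he faces a truthful rule for all fixed bids of the others.
Thus both notions include individual rationality.
For an instance $\cI=(N,M,\cD)$, let $OPT(\cI)$, or $OPT$, be the supremum of the revenues of BIC mechanisms. We assume it is finite.

The utility $u$ of a truthful rule is non-decreasing, so the seller can add $u(0)$ to all payments.
In our upper bounds we therefore assume $u(0)=0$, which gives $0\le p(v)\le\|v\|_1$.
Every truthful rule satisfies
\begin{align}
u(v)&\le u(w)+\|(v-w)^+\|_1, \label{eq:lip}\\
p(v)&\ge p(w)-\textstyle\sum_{k\ne j}w_k &&\text{if $v\ge w$ differ only in coordinate $j$}, \label{eq:mono}\\
p(v)&\le p(\lambda w)+\tfrac{\lambda}{\lambda-1}\|v-w\|_1 &&\text{for every $\lambda>1$}. \label{eq:hn}
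\end{align}
Inequality (\ref{eq:lip}) holds because type $w$ can bid $v$.
For the same reason $p(v)-p(w)\ge\ip{w}{\pi(v)-\pi(w)}$, and since $\pi_j$ is monotone in coordinate $j$, this gives (\ref{eq:mono}).
Inequality (\ref{eq:hn}) is Lemma 1 of Hart and Nisan \cite{hn}.

\subsection{Query Complexity}

Each query concerns one distribution $D$, and all queries precede the bids.
Let $q(z)=\Pr_{v\sim D}[v\ge z]$.
\begin{itemize}
\item A \emph{linear query} names a real function and returns its expectation under $D$.
A \emph{value query} returns $q(z)$ and is linear.
A \emph{moment query} returns $\bE[v^{\iota\omega}\I_{t\le v<T}]$ for given $\omega\in\bR$ and $0<t<T\le\infty$, and it amounts to two linear queries.
With $\omega=0$ and $T=\infty$ it is a value query.
\item A \emph{quantile query} names $q_0\in(0,1]$ and returns $\max\{z: q(z)\ge q_0\}$.
\item A \emph{monopoly query} names a floor $a\ge0$ and an accuracy $\epsilon$.
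It returns $h$ and $q(h)$ for some $h\ge a$ with $h\,q(h)\ge(1-\epsilon)\sup_{z\ge a}z\,q(z)$.
\end{itemize}
The query complexity of a mechanism is its total number of queries in the worst case.

\section{Lower Bounds}\label{sec:lower}

In this section the seller makes adaptive, randomized linear and quantile queries.
He may keep his coins secret, so that incentive constraints only need to hold on average over them.
The building block is that a few exact linear measurements cannot detect a bump in a random vector.

\begin{lemma}\label{lem:bump}
Let $y\in(0,1)^\ell$ have independent coordinates with density proportional to $x^4(1-x)^4$, and let $g>0$.
Suppose an adaptive algorithm evaluates at most $k\le\ell$ linear functions of its input.
Let $\tau_l$ be the total variation distance between its transcripts on inputs $y$ and $y+g\one_l$.
Then $\frac1\ell\sum_l\tau_l=O\big(g\,(k/\ell)^{1/4}\big)$.
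\end{lemma}

\begin{proof}
Fix the algorithm's coins.
By orthogonalizing and padding, we may assume it measures along exactly $k$ orthonormal vectors.
The inputs that produce the answers $a\in\bR^k$ form an affine subspace $V_a$.
Let $P$ be the orthogonal projection onto the span of the measured vectors. It is a function of the input and is constant on each $V_a$.
Applying Fubini's theorem once per measurement gives $\int_{\bR^\ell}\phi=\int_{\bR^k}\big(\int_{V_a}\phi\big)\,da$ for every integrable $\phi$.

Let $F$ be the density of $y$, which is a compactly supported $C^2$ function on $\bR^\ell$.
The two transcripts have densities $\int_{V_a}F(y)\,dy$ and $\int_{V_a}F(y-g\one_l)\,dy$.
The vector $\one_l-P\one_l$ is parallel to $V_a$, so the second integral is unchanged if we replace $g\one_l$ by $w=gP\one_l$.
Therefore
\[
\tau_l\le\bE\big(1-F(y-w)/F(y)\big)^+ .
\]
Let $b_j=y_j^{-2}+(1-y_j)^{-2}$, so that $\nabla^2\ln F=-4\operatorname{diag}(b)$. We claim that
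\[
\big(1-F(y-w)/F(y)\big)^+\le|\ip{w}{\nabla\ln F(y)}|+8\textstyle\sum_jb_jw_j^2 .
\]
If $|w_j|>\frac12\min\{y_j,1-y_j\}$ for some $j$, then the right side exceeds $1$.
Otherwise each $b_j$ grows by a factor of at most $4$ between $y$ and $y-w$. The claim then follows from Taylor's theorem for $\ln F$ and from $1-e^{-x}\le x$.

Let $B=\sum_jb_jP_{jj}$. Since $\sum_lP_{jl}^2=P_{jj}$, averaging over $l$ and using Cauchy--Schwarz gives
\begin{equation}\label{eq:tv}
\frac1\ell\sum_l\tau_l\le g\sqrt{\bE\|P\nabla\ln F\|_2^2/\ell}+8g^2\,\bE B/\ell .
\end{equation}
We have $\sum_jP_{jj}^2\le k$ and $\bE b_j^2=O(1)$, so $\bE B=O(\sqrt{k\ell})$.
Next, $\tr(P\nabla^2F)$ is the Laplacian of $F$ minus its Laplacian along $V_a$.
The former integrates to $0$ over $\bR^\ell$, and the latter integrates to $0$ over each $V_a$.
Hence
\[
0=\int\tr(P\nabla^2F)=\bE\|P\nabla\ln F\|_2^2-4\,\bE B .
\]
So the right side of (\ref{eq:tv}) is $O(\eta+\eta^2)$ for $\eta=g(k/\ell)^{1/4}$. The left side is at most $1$, so it is $O(\eta)$.
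\end{proof}

We now hide an independent bump in each of the $mn$ distributions.

\begin{theorem}\label{thm:lower}
There is a universal constant $C$ such that the following holds for all $c>1$, all $n,m\ge1$, all $\cF$, and all $H\ge\big(\frac{mnc^2}{c-1}\big)^{Cc^2}$.
Suppose a mechanism $\cM$ is BIC for every instance with values in $[1,H]$ and makes fewer than
\[
\frac{mn\log_cH}{Cc^{22}}
\]
adaptive linear and quantile queries.
Then $Rev(\cM(\cI))<OPT(\cI)/c$ for some such instance $\cI$.
\end{theorem}

\begin{proof}
Let $R=H^{1/4}$, $\ell=\lfloor\frac1{10}\log_cH\rfloor$, $z_l=\sqrt H\,c^{5l}$ and $g=\frac{c^4-1}{c-1}\le4c^3$.
When $C$ is large, the assumption on $H$ gives $\ell\ge12c^2$. It also makes $R$ exceed $d\ell c^3/(c-1)$ by any desired constant factor.

For $y\in(0,1+g)^\ell$, let $D(y)$ be the distribution on $\{1,z_1,\dots,z_\ell\}$ with
\[
z_l\,q(z_l)=R\,\big(1+(c-1)y_l\big),\qquad l=1,\dots,\ell .
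\]
Since $c+c^4-1<c^5$, we have $R/z_l<q(z_l)<R/z_{l-1}$.
So $D(y)$ is well defined, and a value exceeds $1$ with probability less than $1/R$.
The answer to a linear query is an affine function of $y$.
The answer to a quantile query is determined by one known coordinate of $y$, because the intervals above are disjoint.
Thus each query is at most one linear measurement of $y$.

Independently for each pair $ij$, draw $y$ as in Lemma \ref{lem:bump}, draw $l^*_{ij}$ uniformly from $\{1,\dots,\ell\}$, and let $\cD_{ij}=D(y+g\one_{l^*_{ij}})$.
A seller who knows $\cD$ can visit the players in turn, offer the prices $z_{l^*_{ij}}$, and stop after selling one item.
He sells $j$ to $i$ whenever $v_{ij}\ge z_{l^*_{ij}}$ and all other values are $1$. Hence
\begin{equation}\label{eq:lowopt}
OPT\ge(1-d/R)\,d\,c^4R .
\end{equation}

Next we bound the revenue of $\cM$.
Fix a pair $ij$.
Let bid $0$ be the all-ones vector, and let bid $l$ have $z_l$ for item $j$ and $1$ for the other items.
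Let $p_l$ be player $i$'s interim payment under bid $l$.
Let $\Delta_{ij,l}$ be the increase in his interim probability of getting $j$ from bid $l-1$ to bid $l$.
Since $\cM$ is BIC, these increases are non-negative and sum to at most $1$. Moreover $p_0\le m$ and $p_l-p_{l-1}\le z_l\Delta_{ij,l}+m$.
So the types with at most one value above $1$ contribute at most $m(\ell+1)+\sum_{j,l}z_lq_{ij}(z_l)\Delta_{ij,l}$ to player $i$'s expected payment.
The other types pay at most their total value, so they contribute at most $\sum_j\bE[v_{ij}]\cdot m/R=O(m^2\ell c^5)$.
Therefore
\begin{equation}\label{eq:lowrev}
Rev(\cM(\cI))\le R\sum_{ij}\big(c+(c^4-1)\Delta_{ij,l^*_{ij}}\big)+O(dm\ell c^5).
\end{equation}

It remains to bound $\bE\Delta_{ij,l^*_{ij}}$.
Regard the other distributions, the other players' values and the coins of $\cM$ as the coins of an algorithm that measures $\cD_{ij}$.
Let $Q_{ij}$ be its number of measurements.
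Let $X_l\in[-1,1]$ be the change, from bid $l-1$ to bid $l$, in the indicator that $i$ gets $j$. This is a function of the transcript, and $\sum_lX_l\le1$.
Write $\bE_l$ and $\Pr_l$ for the case $l^*_{ij}=l$, and $\bE_0$ and $\Pr_0$ for the case where $\cD_{ij}$ has no bump.
Apply Lemma \ref{lem:bump} to the first $k$ measurements. They determine both $\I_{Q_{ij}>k}$ and $X_l\I_{Q_{ij}\le k}$, so
\[
\bE_lX_l\le\bE_0X_l+2\tau_l+{\Pr}_l[Q_{ij}>k]+{\Pr}_0[Q_{ij}>k]\le\bE_0X_l+3\tau_l+2\,{\Pr}_l[Q_{ij}>k].
\]
Averaging over $l$ and using Markov's inequality,
\[
\bE\Delta_{ij,l^*_{ij}}\le\frac1\ell+O\big(c^3(k/\ell)^{1/4}\big)+\frac{2\,\bE Q_{ij}}{k+1}.
\]
The first term is at most $\frac1{12c^2}$.
So is the second, if $k=\lfloor\ell/(C_1c^{20})\rfloor$ for a large constant $C_1$.
So is the average of the third over the pairs $ij$, by the bound on the number of queries, if $C$ is large compared with $C_1$.
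Since $\frac{c^4-1}{4c^2}\le c^2-c$, Inequality (\ref{eq:lowrev}) shows that the expected revenue of $\cM$ is at most $dc^2R+O(dm\ell c^5)$.
By the size of $R$, this is less than $(1-d/R)\,dc^3R$.
Together with (\ref{eq:lowopt}), this proves the theorem.
\end{proof}

Letting $H\to\infty$, we see that no finite number of linear and quantile queries gives a constant ratio for all distributions.
Also, with $k=0$ the proof does not use the form of the queries.
Hence a constant ratio needs $\Omega(mn)$ queries of any type, including monopoly queries.

\section{The Query Complexity for Arbitrary Distributions}\label{sec:upper}

Our seller learns a bounded prior $\cD'$ and runs a mechanism for $\cD'$ as a black box.
Throughout this section $\epsilon\in(0,\frac12]$, and
\[
K=(d/\epsilon)^3,\qquad\Lambda=5\ln K,\qquad\delta=\epsilon^2/\Lambda,\qquad\omega=2\pi/(\Lambda+1).
\]
All hidden constants are universal.

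\subsection{The Moment-Query Algorithm}

The random discounts come from the following claim, which is proved in Appendix \ref{app:missing}.

\begin{claim}\label{clm:kernel}
There is a trigonometric polynomial $f(z)=\sum_{|k|\le k^*}c_ke^{\iota\omega kz}$, with $k^*=O(\Lambda^3/\epsilon^2)$, that is a probability density on $[-1,\Lambda)$ and has mass at most $K^{-5}$ outside $[0,\delta]$.
\end{claim}

We call $Z\sim f$ \emph{good} if $Z\in[0,\delta]$, and \emph{bad} otherwise.
Algorithm \ref{alg:query} summarizes one distribution.

\begin{algorithm}[htbp]
\caption{The Moment-Query Algorithm $\cA_M$}\label{alg:query}
\begin{algorithmic}[1]
\REQUIRE The parameters $d$ and $\epsilon$, and an oracle for $\cD_{ij}$.
\STATE Make a monopoly query with floor $0$. Let $r_{ij}$ be twice the revenue of the returned price. Stop if $r_{ij}=0$.
\STATE Let $t_{ij}=r_{ij}/K$ and $T_{ij}=K^4r_{ij}$, so that $\ln(T_{ij}/t_{ij})=\Lambda$.
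\STATE Make a monopoly query with floor $T_{ij}$, and let $h_{ij}$ be the returned price.
\STATE Query $q_{ij}(t_{ij})$, $q_{ij}(T_{ij})$, and the moments $\bE[v^{\iota\omega k}\I_{t_{ij}\le v<T_{ij}}]$ for $k=1,\dots,k^*$.
\end{algorithmic}
\end{algorithm}

Let $r=\max_{ij}r_{ij}$. If $r=0$, then all values are $0$ almost surely and there is nothing to do, so assume $r>0$.
A pair $ij$ is \emph{major} if $r_{ij}\ge r/K$, and \emph{minor} otherwise.

We now define a random \emph{surrogate} $S_{ij}$ for each value $v_{ij}$.
For a minor pair, $S_{ij}=0$.
For a major pair, omit the subscripts and draw $Z\sim f$ independently of everything else.
\begin{itemize}
\item If $v<T$, let $y=\ln\max\{v/t,1\}\in[0,\Lambda)$. Let $\sigma\in[-1,\Lambda)$ be congruent to $y-Z$ modulo $\Lambda+1$. Set $\bar v=v$ and $S=t\,(e^\sigma-1)^+$.
\item If $v\ge T$, we say the pair is \emph{in the tail}. Set $\bar v=h$ if $v\ge h$, and $\bar v=T$ otherwise. Set $S=e^{-\delta}\bar v-t$.
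\end{itemize}
When $Z$ is good there is no wrap-around, so
\begin{equation}\label{eq:good}
S=(e^{-Z}v-t)^+\qquad\text{if $v<T$ and $Z$ is good.}
\end{equation}
Let $\cD'_{ij}$ be the distribution of $S_{ij}$ when $v_{ij}\sim\cD_{ij}$. Let $\cD'=\times_{ij}\cD'_{ij}$ and $\cI'=(N,M,\cD')$.

\begin{claim}\label{clm:exact}
For each major pair, the oracle's answers determine the joint distribution of $S$ and $\I_{v\ge T}$. In particular, they determine $\cD'$.
\end{claim}

\begin{proof}
The tail gives atoms at known places, with masses $q(h)$ and $q(T)-q(h)$.
Since $f$ has period $\Lambda+1$, on the event $v<T$ the variable $\sigma$ has density
\[
\bE\big[f(y-\sigma)\I_{v<T}\big]=\sum_{|k|\le k^*}c_ke^{-\iota\omega k\sigma}\Big(1-q(t)+t^{-\iota\omega k}\,\bE\big[v^{\iota\omega k}\I_{t\le v<T}\big]\Big).
\]
The moment with $k=0$ is $q(t)-q(T)$, and those with $k<0$ are conjugates of the queried ones.
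\end{proof}

We record some estimates.
For the analysis only, when $ij$ is minor we redefine $T_{ij}=h_{ij}=K^3r$ and set $\bar v_{ij}=\min\{v_{ij},T_{ij}\}$.
Let $\rho_{ij}=\sup_{z\ge T_{ij}}z\,q_{ij}(z)$.
For all pairs and all $z\ge 0$,
\begin{equation}\label{eq:basic}
z\,q_{ij}(z)\le r_{ij}\le r\le2\,OPT,\qquad K^3r\le T_{ij}\le K^4r,\qquad\bE\bar v_{ij}\le\Lambda r.
\end{equation}
The last bound holds because $\bE\bar v\le\int_0^T\min\{1,r/z\}\,dz+h\,q(h)\le r(2+4\ln K)$ and $\ln K\ge2$.
About the revenue of $h_{ij}$ we will use only the lower bound
\begin{equation}\label{eq:slack}
h_{ij}\,q_{ij}(h_{ij})\ge(1-\epsilon)\rho_{ij}-r/K,
\end{equation}
which is trivial for minor pairs.
Let $\xi_{ij}=t_{ij}+T_{ij}\I_{Z_{ij}\text{ is bad}}$ for major pairs, and $\xi_{ij}=\bar v_{ij}$ for minor pairs. Then
\begin{equation}\label{eq:close}
(1-\delta)\bar v_{ij}-\xi_{ij}\le S_{ij}\le\bar v_{ij}+\xi_{ij},\qquad\bE\xi_{ij}\le\Lambda r/K.
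\end{equation}
Indeed, $\bE\xi_{ij}$ is at most $2r/K$ for a major pair, and at most $(r/K)(1+4\ln K)$ for a minor pair.
Most of our error terms will be bounded by a constant times
\[
\nu\triangleq d^2\Lambda r/K=15\epsilon^2r\cdot\frac{\ln(d/\epsilon)}{d/\epsilon}=O(\epsilon^2)\,OPT.
\]

\subsection{The Mechanism}

The seller knows little about the tails, so a player in the tail must affect the others only in a known way.
The following \emph{priority procedure} arranges this.

Let $x$ be an allocation rule whose interim allocations under a prior $\times_iG_i$ are $\pi_i$.
Suppose $G_i=\theta_iG_i^0+(1-\theta_i)G_i^1$, and let $\theta=\prod_i\theta_i$.
Each player submits either a \emph{type} $w_i$ or a \emph{request} $a_i$. A request is the mean of a random allocation that is feasible when he is served alone.
\begin{itemize}
\item If there is no request, each player $i$ is independently \emph{active} with probability $\theta_i$. The type of each inactive player $i$ is replaced by a fresh draw from $G_i^1$. Then $x$ is run, and only the active players receive their items.
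\item If only player $i$ makes a request, it is granted with probability $\theta_i$. The others get nothing.
\item If there are several requests, nothing is allocated.
\end{itemize}

\begin{claim}\label{clm:priority}
Suppose each player $k\ne i$ independently submits a type with probability $\theta_k$, and that this type is then distributed according to $G_k^0$.
Then player $i$'s expected allocation is $\theta\pi_i(w_i)$ if he submits the type $w_i$, and $\theta a_i$ if he submits the request $a_i$.
\end{claim}

\begin{proof}
With probability $\prod_{k\ne i}\theta_k$ nobody else makes a request. Otherwise $i$ gets nothing.
Condition on this event.
Then $i$ is active, or has his request granted, with probability $\theta_i$.
If he submits a type, the other inputs to $x$ are independent with distributions $\theta_kG_k^0+(1-\theta_k)G_k^1=G_k$.
\end{proof}

Mechanism \ref{mech:main} applies the procedure with $G_i=\cD'_i$.
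Here $\theta_i$ is the probability that no pair of player $i$ is in the tail.
The distributions $G_i^0$ and $G_i^1$ are those of $S_i$ conditional on this event and on its complement.
The seller knows all of these by Claim \ref{clm:exact}.

\begin{algorithm}[htbp]
\floatname{algorithm}{Mechanism}
\caption{The Moment Mechanism $\cM_{MM}$}\label{mech:main}
\begin{algorithmic}[1]
\STATE Run $\cA_M$ on each $\cD_{ij}$. Choose a BIC mechanism $\cM'$ for $\cI'$ with revenue at least $(1-\epsilon)OPT(\cI')$, and let $(\pi'_i,p'_i)$ be its interim rules.
\STATE Collect the bids $b$, and draw all $Z_{ij}\sim f$ independently. Let $s_{ij}=(e^{-Z_{ij}}b_{ij}-t_{ij})^+$ for major pairs, and $s_{ij}=0$ for minor pairs.
\STATE Run the priority procedure with the allocation rule of $\cM'$. If $b_{ij}\ge T_{ij}$ for some major pair $ij$, submit the request $\pi'_i(s_i)$ for player $i$. Otherwise submit as his type the surrogates of his bids, computed with the $Z_{ij}$'s.
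\STATE For each player $i$, if one of his $Z_{ij}$'s is bad, then he receives nothing and pays nothing. Otherwise he keeps each allocated item $j$ with probability $e^{-Z_{ij}}\I_{s_{ij}>0}$, and he pays
\[
\theta\Big(p'_i(s_i)+\textstyle\sum_{j:\,s_{ij}>0}t_{ij}\,\pi'_{ij}(s_i)\Big).
\]
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:main}
For every $\epsilon\in(0,\frac12]$, every $\cF$ and every instance $\cI=(N,M,\cD)$, mechanism $\cM_{MM}$ makes at most two monopoly queries and $O(\epsilon^{-2}\log^3\frac{mn}{\epsilon})$ moment queries to each $\cD_{ij}$.
It is BIC, and
\[
Rev(\cM_{MM}(\cI))\ge(1-O(\epsilon))\,OPT(\cI).
\]
\end{theorem}

Dividing $\epsilon$ by a constant gives the ratio $1+\epsilon$.
The mechanism depends on $\cD$ only through the oracle's answers, so both guarantees hold at once for all product priors consistent with them.
The theorem rests on two lemmas, which are proved in the next two subsections.

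\begin{lemma}\label{lem:sim}
$\cM_{MM}$ is BIC for $\cI$, and $Rev(\cM_{MM}(\cI))\ge(1-\epsilon)Rev(\cM'(\cI'))-O(\nu)$.
\end{lemma}

\begin{lemma}\label{lem:opt}
$OPT(\cI')\ge(1-O(\epsilon))\,OPT(\cI)$.
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Algorithm $\cA_M$ makes at most $k^*+2=O(\Lambda^3/\epsilon^2)$ moment queries, and $\Lambda=15\ln\frac{mn}{\epsilon}$.
The rest follows from Lemmas \ref{lem:sim} and \ref{lem:opt}, the choice of $\cM'$, and $\nu=O(\epsilon^2)\,OPT$.
\end{proof}

\subsection{From the Learnt Prior to the True Prior}

\begin{proof}[Proof of Lemma \ref{lem:sim}]
Fix a player $i$, and suppose the others bid their true values.
Their submissions satisfy the hypothesis of Claim \ref{clm:priority} exactly, by the definitions of $\theta_k$ and $G_k^0$.
Here it matters that a player with a bad discount still takes part in Step 3.

Fix player $i$'s own $Z_{ij}$'s. If one of them is bad, his utility is $0$ for every bid.
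So suppose they are all good, and write $s(b)$ for the vector $s_i$ under his bid $b$.
By (\ref{eq:good}), a submitted type equals $s(b)$.
Thus, whether he submits a type or a request, Step 3 allocates him $\theta\pi'_i(s(b))$ in expectation.
With true values $v$, his utility is
\begin{equation}\label{eq:ic}
\theta\Big(\sum_{j:\,s_j(b)>0}(e^{-Z_{ij}}v_j-t_{ij})\,\pi'_{ij}(s(b))-p'_i(s(b))\Big)
\le\theta\Big(\ip{s(v)}{\pi'_i(s(b))}-p'_i(s(b))\Big)\le\theta\,u'_i(s(v)).
\end{equation}
Both inequalities are equalities when $b=v$, and $u'_i\ge0$. Hence $\cM_{MM}$ is BIC.

For the revenue, let everyone bid truthfully.
Let $B_{ij}$ be the event that some discount in the auction is bad or some pair other than $ij$ is in the tail.
We claim that
\begin{equation}\label{eq:pay}
\I_{\text{all discounts are good}}\cdot p'_i(s_i)\ \ge\ p'_i(S_i)-\textstyle\sum_jS_{ij}\I_{B_{ij}} .
\end{equation}
If all discounts are good and no pair is in the tail, then $s=S$.
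Suppose all discounts are good and the only pair in the tail is a pair $ij$ of player $i$.
Then $s\ge S$, these two profiles differ only at $ij$, and (\ref{eq:pay}) follows from (\ref{eq:mono}).
In all remaining cases $B_{ij}$ occurs for every $j$, so the right side is at most $p'_i(S_i)-\|S_i\|_1\le0$.

The event $B_{ij}$ is independent of $\bar v_{ij}$ and has probability at most $d(K^{-5}+K^{-3})$.
By (\ref{eq:basic}) and (\ref{eq:close}),
\[
\sum_{ij}\bE[S_{ij}\I_{B_{ij}}]\le d\,\big(\Lambda r/K+2d\Lambda r/K^3\big)=O(\nu).
\]
Each player pays at least $\theta$ times the left side of (\ref{eq:pay}), and $\theta\ge1-dK^{-3}\ge1-\epsilon$.
Since $S\sim\cD'$, the lemma follows.
\end{proof}

\subsection{From the True Prior to the Learnt Prior}

To prove Lemma \ref{lem:opt}, we assign to each true type $v_i$ an \emph{option}: an allocation vector $\hat\pi_i(v_i)\in[0,1]^m$ and a price $\hat p_i(v_i)\ge0$.
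The options need not be incentive compatible. Define
\[
U_i(w)=\max\Big\{0,\ \sup_{v_i}\big(\ip{w}{\hat\pi_i(v_i)}-\hat p_i(v_i)\big)\Big\},\qquad
\mathrm{reg}_i(w,v_i)=U_i(w)-\ip{w}{\hat\pi_i(v_i)}+\hat p_i(v_i).
\]
So $\mathrm{reg}_i(w,v_i)$ is the regret of a player with values $w$ who is given the option of $v_i$.
The next lemma removes this regret, by the method of \cite{dw,rw}.
It is used only in the analysis and costs no queries.

\begin{lemma}\label{lem:match}
Suppose the prices $\hat p_i$ are bounded, and some allocation rule has interim allocations $\hat\theta\hat\pi_i$ under $\cD$, where $\hat\theta\in(0,1]$. Then
\[
OPT(\cI')\ge\hat\theta(1-\epsilon)\sum_i\Big(\bE\,\hat p_i(v_i)-\frac1\epsilon\,\bE\,\mathrm{reg}_i(S_i,v_i)\Big).
\]
\end{lemma}

\begin{proof}
Fix $i$. Let $X$ be the support of $\cD'_i$, and let $Y$ be the closure of the set of his options. Both sets are compact.
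For $s\in X$ and $o=(a,p)\in Y$, let $\Gamma(s,o)=(\ip{s}{a}-(1-\epsilon)p)^+$.
We use Kantorovich duality for a continuous function on a product of compact spaces \cite[Theorem 5.10]{villani}.
It gives a coupling $\mu$ of $\cD'_i$ with the distribution of the option of $v_i\sim\cD_i$ that maximizes $\bE\Gamma$.
It also gives continuous functions $\phi,\psi$ such that $\phi(s)+\psi(o)\ge\Gamma(s,o)$ everywhere, with equality $\mu$-almost surely.
Shift these functions so that $\min\psi=0$. Then $\phi\ge0$.

Consider the menu with the null entry and the entries $(a,(1-\epsilon)p+\psi(o))$ for $o=(a,p)\in Y$.
No entry gives $s\in X$ more utility than $\phi(s)$.
So for $\mu$-almost every $(s,o)$, the entry of $o$ is optimal for $s$ if $\Gamma(s,o)>0$.
If instead $\Gamma(s,o)=0$, then $\phi(s)=0$ and the null entry is optimal.

Now define a mechanism for $\cI'$.
Given player $i$'s bid $s$, draw $o$ from $\mu$ conditional on $s$. Then draw $v_i$ from $\cD_i$ conditional on its option being $o$.
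Run the given allocation rule on the resulting profile $v$, which is distributed according to $\cD$ when the bids come from $\cD'$.
If $\Gamma(s,o)>0$, player $i$ keeps his items and pays $\hat\theta$ times the menu price of $o$. Otherwise he gets nothing and pays nothing.
For all bids outside a $\cD'_i$-null set, his interim outcome is $\hat\theta$ times a mixture of optimal entries.
If he alone bids in such a null set, we serve only him, with $\hat\theta$ times an optimal entry. If several players do so, we serve nobody.
These exceptions do not change the others' interim rules, so the mechanism is BIC.
Player $i$ pays at least $\hat\theta(1-\epsilon)\,\bE_\mu[p\,\I_{\Gamma>0}]$ in expectation.

Finally, $\Gamma(s,o)\le U_i(s)+\epsilon p\,\I_{\Gamma>0}$ everywhere.
Under the original coupling of $S_i$ with the option of $v_i$, we have $\Gamma\ge U_i(S_i)-\mathrm{reg}_i(S_i,v_i)+\epsilon\hat p_i(v_i)$.
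Since $\mu$ is optimal, $\epsilon\,\bE_\mu[p\,\I_{\Gamma>0}]\ge\epsilon\,\bE\hat p_i(v_i)-\bE\,\mathrm{reg}_i(S_i,v_i)$.
\end{proof}

We also need a bound on the welfare of the truncated values, which is proved in Appendix \ref{app:missing}.

\begin{claim}\label{clm:welfare}
$\bE\max_{x\in\cF}\ip{\bar v}{x}=O(\Lambda)\,OPT$.
\end{claim}

\begin{proof}[Proof of Lemma \ref{lem:opt}]
Let $\cM$ be any BIC mechanism for $\cI$.
Fix a player, omit his index, and let $(\pi,p)$ be his interim rule, with utility $u$.
Let $\lambda=1+1/K$ and $L=K^2r$.
Call a value \emph{large} if it is at least $L$. Each value is large with probability at most $K^{-2}$.
For each item $j$ and each $z\ge0$, let
\[
\alpha_j(z)=\pi_j(\lambda z\one_j),\qquad\beta_j(z)=p(\lambda z\one_j),\qquad\text{so that}\quad u(\lambda z\one_j)=\lambda z\,\alpha_j(z)-\beta_j(z).
\]
We assign to each type $v$ an option $(\hat\pi(v),\hat p(v))$ of one of four kinds:
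\begin{enumerate}
\item $(\pi(v),\,p(v))$, if no value is large;
\item $(\alpha_j(\bar v_j)\one_j,\ \beta_j(\bar v_j))$, if only $v_j$ is large and $v_j<h_j$;
\item $(\one_j,\ \beta_j(T_j)+(1-\alpha_j(T_j))h_j)$, if only $v_j$ is large and $v_j\ge h_j$;
\item $(0,0)$, if several values are large.
\end{enumerate}
These prices are bounded.
Apply the priority procedure to the allocation rule of $\cM$, with $G_i^0$ equal to $\cD_i$ conditional on no large value. Players with a large value submit the request $\hat\pi_i(v_i)$.
By Claim \ref{clm:priority}, this gives the interim allocations $\hat\theta\hat\pi_i$ for some $\hat\theta\ge1-dK^{-2}\ge1-\epsilon$.
So Lemma \ref{lem:match} applies, and it remains to estimate the prices and the regret.

\subparagraph*{The prices.}
Suppose $v$ has a large value, and let $v_j$ be its largest value.
By (\ref{eq:hn}) with $w=v_j\one_j$, we have $p(v)\le\beta_j(v_j)+(K+1)\sum_{k\ne j}v_k$.
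For $k\ne j$, independence and (\ref{eq:basic}) give
\[
\bE\big[v_k\I_{v_j\ge\max\{v_k,L\}}\big]\le\bE\frac{r\,v_k}{\max\{v_k,L\}}=\frac rL\,\bE\min\{v_k,L\}\le\frac{\Lambda r}{K^2}.
\]
Hence
\begin{equation}\label{eq:orig}
\bE\,p(v)\le\bE\big[p(v)\I_{\text{no large value}}\big]+\sum_j\bE\big[\beta_j(v_j)\I_{v_j\ge L}\big]+O(m^2\Lambda r/K).
\end{equation}
The pair $(\alpha_j,\beta_j/\lambda)$ is a truthful rule for a single item.
Let $\zeta(a)=\inf\{z:\alpha_j(z)\ge a\}$.
For $z\ge T_j$, Myerson's payment identity \cite{myerson} says that $\beta_j(z)-\beta_j(T_j)=\lambda\int_{\alpha_j(T_j)}^{\alpha_j(z)}\zeta(a)\,da$, where $T_j\le\zeta(a)\le z$ inside the integral.
In expectation over $z=v_j$, each level $a$ thus contributes at most $\lambda\zeta(a)q_j(\zeta(a))\le\lambda\rho_j$. So
\[
\bE\big[\beta_j(v_j)\I_{v_j\ge L}\big]\le\bE\big[\beta_j(\min\{v_j,T_j\})\I_{v_j\ge L}\big]+\lambda(1-\alpha_j(T_j))\rho_j .
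\]
On the other hand, the definition of the options gives
\[
\bE\,\hat p(v)\ge\bE\big[p(v)\I_{\text{no large value}}\big]+\Big(1-\frac m{K^2}\Big)\sum_j\Big(\bE\big[\beta_j(\min\{v_j,T_j\})\I_{v_j\ge L}\big]+(1-\alpha_j(T_j))\,h_jq_j(h_j)\Big).
\]
Combining these two bounds with (\ref{eq:slack}) and (\ref{eq:orig}), and summing over the players, we get
\begin{equation}\label{eq:prices}
\sum_i\bE\,\hat p_i(v_i)\ge(1-O(\epsilon))\,Rev(\cM(\cI))-O(\nu).
\end{equation}

\subparagraph*{The regret at $\bar v$.}
We first note that
\begin{equation}\label{eq:Uu}
U(w)\le u(w)\qquad\text{whenever $w_j\le h_j$ for all $j$.}
\end{equation}
Indeed, options of the first two kinds are outcomes of $(\pi,p)$, possibly with items removed.
An option of the third kind gives utility $\alpha_j(T_j)w_j-\beta_j(T_j)+(1-\alpha_j(T_j))(w_j-h_j)$, which is at most $\alpha_j(T_j)w_j-\beta_j(T_j)\le u(w)$.
Inequality (\ref{eq:Uu}) applies to $w=\bar v$ and to $w=T_j\one_j$.
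We now bound $\mathrm{reg}(\bar v,v)$ according to the kind of the option of $v$.

For the first kind, $\bar v=v$ and the regret is $0$.
For the fourth kind, it is at most $\|\bar v\|_1$.
For the second kind, (\ref{eq:Uu}) and (\ref{eq:lip}) give $U(\bar v)\le u(\lambda\bar v_j\one_j)+\sum_{k\ne j}\bar v_k$.
So the regret is at most $\bar v_j/K+\sum_{k\ne j}\bar v_k$.

For the third kind, write $\alpha=\alpha_j(T_j)$ and $\beta=\beta_j(T_j)$.
Here $\bar v_j=h_j$, and the assigned option gives utility $\alpha h_j-\beta$.
Let $(a,p_0)$ be any other option, or the null option. We claim that $a_j\le\alpha+m/K$.
For an option of the second kind on item $j$, this holds because $\alpha_j$ is monotone.
For an option of the first kind, $p_0\le mL$, so $\lambda T_ja_j-mL\le u(\lambda T_j\one_j)\le\lambda T_j\alpha$, and we use $L/T_j\le1/K$.
All remaining options have $a_j=0$.
Moreover, (\ref{eq:Uu}) gives
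\[
T_ja_j-p_0\le u(T_j\one_j)\le u(\lambda T_j\one_j)\le\alpha T_j-\beta+T_j/K.
\]
Adding $(h_j-T_j)a_j$, we get $h_ja_j-p_0\le\alpha h_j-\beta+mh_j/K$.
So the regret is at most $m\bar v_j/K+\sum_{k\ne j}\bar v_k$.

In all four cases,
\[
\mathrm{reg}(\bar v,v)\le\sum_k\bar v_k\Big(\frac mK+\I_{\text{some $v_j$ with $j\ne k$ is large}}\Big).
\]
By independence and (\ref{eq:basic}), the expectations of these regrets sum to $O(\nu)$ over the players.

\subparagraph*{The regret at $S$.}
By (\ref{eq:close}), moving from $\bar v_i$ to $S_i$ raises $U_i$ by at most $\|\xi_i\|_1$.
It lowers the utility of the assigned option by at most $\delta\ip{\bar v_i}{\hat\pi_i(v_i)}+\|\xi_i\|_1$.
The vectors $\hat\theta\hat\pi_i$ come from a feasible allocation rule, so $\hat\theta\sum_i\bE\ip{\bar v_i}{\hat\pi_i(v_i)}\le\bE\max_{x\in\cF}\ip{\bar v}{x}$.
By Claim \ref{clm:welfare} and $\delta=\epsilon^2/\Lambda$,
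\begin{equation}\label{eq:regret}
\sum_i\bE\,\mathrm{reg}_i(S_i,v_i)\le O(\nu)+O(\delta\Lambda)\,OPT=O(\epsilon^2)\,OPT.
\end{equation}

Substituting (\ref{eq:prices}) and (\ref{eq:regret}) into Lemma \ref{lem:match} gives
\[
OPT(\cI')\ge(1-O(\epsilon))Rev(\cM(\cI))-O(\epsilon)\,OPT(\cI).
\]
Taking the supremum over $\cM$ proves Lemma \ref{lem:opt}.
\end{proof}

\section{Applications}

\subsection{Dominant-Strategy Mechanisms}

Even with full information, DSIC mechanisms cannot always approach the optimal BIC revenue \cite{yao}.
However, our queries preserve whatever ratio they can guarantee.

\begin{corollary}\label{cor:dsic}
Fix $\cF$, and suppose every instance with bounded values has a DSIC mechanism with revenue at least $OPT/c$.
Then the queries of Theorem \ref{thm:main} give, for every instance, a DSIC mechanism with revenue at least $(1/c-O(\epsilon))\,OPT$.
\end{corollary}

\begin{proof}
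Let $\cM'$ be such a mechanism for the bounded instance $\cI'$, with allocation probabilities $x'$ and payments $p'$.
Compute $s$ as in Mechanism \ref{mech:main}. If any discount is bad, sell nothing.
Otherwise run $\cM'$ on $s$, and apply Step 4 with $\theta=1$ and with $x'_i(s),p'_i(s)$ in place of the interim rules.
Inequality (\ref{eq:ic}) now holds for all fixed bids of the others, so this mechanism is DSIC.
Inequality (\ref{eq:pay}) holds for $p'_i(s)$ and $p'_i(S)$, because $s_{-i}=S_{-i}$ in both of its non-trivial cases.
So the revenue is at least $OPT(\cI')/c-O(\nu)$, and Lemma \ref{lem:opt} finishes the proof.
\end{proof}

For example, the ratios $8$ and $24$ of \cite{cdw}, which are the ones used in \cite{clll}, can be approached without any small-tail assumption.
With one player or one item, the ratio approaches $1$.

\subsection{Using Only Linear Queries}

If the range of relevant prices is known or can be certified, then value queries can replace the monopoly queries.

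\begin{corollary}\label{cor:linear}
Let $\epsilon\in(0,\frac12]$.
There is a BIC mechanism with revenue at least $OPT/(1+\epsilon)$ whose queries are all linear, and whose number of queries per distribution is
\begin{enumerate}
\item $O(\epsilon^{-1}\log H+\epsilon^{-2}\log^3\frac{mn}{\epsilon})$, if the values lie in $[1,H]$;
\item $O(\epsilon^{-1}\log\kappa+\epsilon^{-2}\log^3\frac{mn}{\epsilon})$, if $\bE[v_{ij}^2]\le\kappa\,\bE[v_{ij}]^2<\infty$ for all pairs. The seller need not know $\kappa$.
\end{enumerate}
In the first case, once $\log H\ge C\epsilon^{-1}\log^3\frac{mn}{\epsilon}$ for a large constant $C$, the query complexity with linear and quantile queries is $\Theta(mn\epsilon^{-1}\log H)$.
\end{corollary}

\begin{proof}
Value queries on a geometric grid with ratio $(1-\epsilon)^{-1}$ find a price that is optimal within an interval $[a,b]$, up to a factor $1-\epsilon$.
This takes $O(1+\epsilon^{-1}\log(b/a))$ queries.
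That proves the first case, and the matching lower bound is Theorem \ref{thm:lower} with $c=1+\epsilon$.

In the second case the seller first queries all means and second moments, which reveal a valid $\kappa$.
Consider a pair with mean $\mu>0$; pairs with mean $0$ need no more queries.
The Paley--Zygmund inequality gives $q(\mu/2)\ge\frac1{4\kappa}$, so the price $\mu/2$ earns at least $\frac{\mu}{8\kappa}$.
Markov's inequality gives $z\,q(z)\le\kappa\mu^2/z$.
So the first monopoly query can be answered by searching $[\frac{\mu}{8\kappa},8\kappa^2\mu]$, and $r_{ij}\ge\frac{\mu}{8\kappa}$.
Then every price above $64\kappa^3T_{ij}$ earns at most $r_{ij}/K$.
Hence searching $[T_{ij},64\kappa^3T_{ij}]$ finds an $h_{ij}$ that satisfies (\ref{eq:slack}), which is all that the proof of Theorem \ref{thm:main} needs.
\end{proof}

\appendix

\section{Missing Proofs for Section \ref{sec:upper}}\label{app:missing}

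\begin{proof}[Proof of Claim \ref{clm:kernel}]
Let $A=\lceil3(\Lambda+1)/\delta\rceil$, $k_0=\lceil\log_4(\pi AK^5)\rceil$, and $J(x)=\frac{\sin(Ax/2)}{A\sin(x/2)}$.
The function $J^2$ is a multiple of the Fej\'er kernel, so it is a trigonometric polynomial of degree $A-1$.
Let $f(z)$ be proportional to $J(\omega(z-\delta/2))^{2k_0}$.
Its degree is at most $k_0A=O(\Lambda\cdot\Lambda^2/\epsilon^2)$.

Modulo $2\pi$, the bad values of $z$ correspond to the angles with $\omega\delta/2<|x|\le\pi$.
For these angles, $|J(x)|\le\frac{\pi}{A|x|}\le\frac{\Lambda+1}{A\delta}\le\frac13$.
For $|x|\le1/A$, we have $J(x)\ge\frac{\sin(1/2)}{1/2}\ge\frac23$.
So the bad mass is at most
\[
\frac{2\pi\,(1/3)^{2k_0}}{(2/A)\,(2/3)^{2k_0}}=\pi A\,4^{-k_0}\le K^{-5}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Claim \ref{clm:welfare}]
Let $E$ be the event that $v_{ij}\ge T_{ij}$ for some pair. By (\ref{eq:basic}), $\Pr[E]\le dK^{-3}\le\frac12$.

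First visit the players in turn, offer the prices $h_{ij}$, and stop after selling one item.
This mechanism is DSIC. It sells $j$ to $i$ whenever $v_{ij}\ge h_{ij}$ and every other value is below its own threshold $T$.
Hence $\sum_{ij}h_{ij}q_{ij}(h_{ij})\le2\,OPT$, and (\ref{eq:slack}) gives $\sum_{ij}\rho_{ij}=O(OPT)$.
Since $\bE[\bar v_{ij}\I_{v_{ij}\ge T_{ij}}]\le2\rho_{ij}$, we get
\[
\bE\big[\|\bar v\|_1\I_E\big]\le\sum_{ij}\big(2\rho_{ij}+\Lambda r\cdot dK^{-3}\big)=O(OPT).
\]

Outside $E$ we use the VCG mechanism with a uniform reserve, as in \cite{ghkkkm}.
For $z\ge0$, let $W(z)=\max_{x\in\cF}(\ip{v}{x}-z\|x\|_1)$, and let $x^z$ be a maximizer.
Allocate $x^z$, and charge player $i$ the amount $\ip{v_i}{x^z_i}-W(z)+W_{-i}(z)$, where $W_{-i}$ is the same maximum without him.
This mechanism is DSIC. Since $\cF$ is downward-closed, player $i$ pays at least $z\|x_i^z\|_1$.
Therefore $\bE\|x^z\|_1\le OPT/z$.
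The function $W$ is piecewise linear with slope $-\|x^z\|_1$.
Outside $E$ we have $\bar v=v$ and $W(K^4r)=0$, so
\[
\max_{x\in\cF}\ip{\bar v}{x}=W(0)\le\frac{dr}K+\int_{r/K}^{K^4r}\|x^z\|_1\,dz .
\]
The expectation of the right side is at most $dr/K+\Lambda\cdot OPT=O(\Lambda)\,OPT$.
\end{proof}

\end{document}
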